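# The Statistical Price of Client Splits in Federated Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated random forests let $K$ clients with $m$ observations each grow trees as if their data were pooled. The FedForest algorithm of Khellaf, Scornet, Bellet and Josse also personalizes its trees by splitting on the client index, which needs no additional communication. We ask what these splits cost in accuracy, and show that they can cost almost the whole benefit of federation. Consider identically distributed clients and a linear signal in dimension $d$, with $K$ polynomial in $m$. A pooled histogram has risk $O((Km)^{-2/(d+2)})$. With client splits, the best risk over all stopping rules and all numbers of trees, after refitting the leaves on independent data, is

$$m^{-2/(d+2)}\;2^{-4\sqrt{\log_2K/(d(d+2))}}$$

up to logarithmic factors. The exponent is that of a single client, and collaboration gains less than any power of $K$. The cause is that the clients are sorted again on fresh noise after every feature split. Grouping them once, at the root, restores a polynomial gain and still accommodates client-specific offsets.

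## 1 Introduction

Random forests (Breiman, 2001) average CART trees (Breiman et al., 1984), which repeatedly choose the split with the largest impurity reduction. FedForest (Khellaf et al., 2026) carries this construction to horizontally partitioned data. It draws candidate thresholds from quantile sketches and evaluates them exactly from additive summaries. It also treats the client index $H$ as a categorical feature. At every node, the server sorts the clients by mean response and lets the best cut of this list compete with the feature splits.

The server already holds the summaries needed for this step. When clients are homogeneous, a split on $H$ also has zero population gain. It therefore seems harmless to leave the option on. We study whether it is: *if the clients are identical, how much of the benefit of pooling survives?*

**Related work.** CART's preference for predictors with many categories is well known (Breiman et al., 1984; Strobl et al., 2007). Remedies include significance tests (Hothorn et al., 2006), cross-validated variable selection (Painsky and Rosset, 2017) and ordering the categories once (Wright and König, 2019). Sabato and Shalev-Shwartz (2008) analyze the generalization error of one multiway split. These works study individual splitting decisions or measure prediction error experimentally. We know of no convergence rate for a tree or forest that re-sorts a growing number of categories at each node.

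Known lower bounds for trees have other causes, such as end cuts (Cattaneo et al., 2022) or interactions that greedy search misses (Tan et al., 2024). The closest is that of Tan et al. (2022), of order $n^{-2/(d+2)}$ for honest trees fitted to $n$ observations from an additive model. In our setting this is the pooled rate. Our bounds for client splits are larger by a factor $K^{2/(d+2)-o(1)}$ and also cover forests.

We borrow from Wager and Walther (2015) the idea of controlling all possible nodes by a union bound. The fact that CART bisects cells under a linear signal is also standard (see Klusowski, 2019).

**Our contributions.** First, we prove that **client splits dissolve the federation** (Section 3). For any Lipschitz signal, nodes slightly finer than one client could resolve alone contain only polylogarithmically many clients.

Next, we determine **the best risk of a refitted forest**, including the constant in front of $\sqrt{\log K}$ (Section 4). The lower bound also holds for FedForest's own leaf values, for tree sizes well beyond the one that is optimal on pooled data.

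Finally, we show that **personalization does not require this loss** (Section 5). All proofs are in Appendix A.

## 2 Problem Setting and Background

Fix a dimension $d\ge1$, an even sketch size $B\ge2$, and constants $a\ge1$ and $0<\eta\le(d+2)^{-2}$. We assume $m^{1/a}\le K\le m^a$, and write $n=Km$ and $\lambda=\log n$. Statements hold for all sufficiently large $m$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

### 2.1 FedForest Split Selection

A node is a product $\nu=I\times S$ of a box $I\subseteq[0,1]^d$ and a set $S\subseteq[K]$ of clients. We write $|I|$ for the volume of $I$ and $D(I)$ for the sum of its side lengths.

Each tree weights the observations by their multiplicities $w_i$ in a client-stratified bootstrap. Unit weights are also allowed. Training counts, means and quantiles use these weights. Client $k$ has count $n_{I,k}$ and mean response $\bar y_{I,k}$ in $I$, and the node has count $n_\nu$ and mean $\bar y_\nu$. A split into children $L,R$ has gain

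$$\Delta=\frac{n_Ln_R}{n_\nu^2}(\bar y_L-\bar y_R)^2 .$$

An internal node maximizes $\Delta$ over two kinds of candidates.

* **Feature splits.** For each available feature, the clients in $S$ report their quantiles of orders $0,1/B,\dots,1$ in $I$. The server interpolates them linearly and mixes the resulting distribution functions with weights $n_{I,k}/n_\nu$. The candidates are the mixture's quantiles of orders $b/B$, for $0<b<B$.
* **Client splits.** The server cuts the list of clients sorted by $\bar y_{I,k}$. The best cut is optimal among all bipartitions of $S$ (Fisher, 1958).

Call a box, or a node with that box, *populated* if $m|I|\ge m^\eta$. We use the splitting rule only at populated nodes, where a constant minimum leaf size excludes no candidate. Smaller nodes may be split in any way. The stopping or pruning rule is arbitrary, and may depend on the training data and on the true signal.

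A forest averages $T\ge1$ trees. *Standard* leaves predict their training mean, as in FedForest. *Refitted* leaves predict their mean in a fresh, independent copy of the whole dataset, shared by all trees. A leaf with no fresh observation uses its nearest nonempty ancestor. Refitting is a form of honesty (Wager and Athey, 2018), and removes all overfitting from the leaf values.

### 2.2 Data Scenarios

**Assumption 2.1 (Homogeneous clients).** Each client holds $m$ observations, and all $n$ observations are independent. The covariate $X$ is uniform on $[0,1]^d$, and $Y=f(X)+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,1)$. The function $f:[0,1]^d\to[0,d]$ is 1-Lipschitz for the $\ell^1$ norm.

**Assumption 2.2 (Linear signal).** In addition, $f(x)=f_0(x):=x_1+\dots+x_d$, and all features are available at every node.

The risk of a predictor is $\mathcal R=\mathbb E(\hat f(X,H)-\mathbb E[Y\mid X,H])^2$, at a new point from a uniformly chosen client. The minimax risk over Lipschitz functions has order $m^{-2/(d+2)}$ for one client and $n^{-2/(d+2)}$ for pooled data. Histograms attain both (Györfi et al., 2002). We call these the *local* and *pooled* rates.

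## 3 Client Splits in a Single Tree

The analysis turns on the quantity

$$\theta(I)=D(I)\sqrt{m|I|}.$$

It compares the possible variation of the signal in $I$ with the noise in one client's mean. The local rate uses cells with $\theta\asymp1$. The pooled rate uses cells with $\theta\asymp K^{-1/2}$, each shared by all $K$ clients. Client splits break up the federation long before that scale.

**Theorem 3.1 (Collapse to small groups).** *Under Assumption 2.1, with any feature subsampling, the following holds with probability at least $1-n^{-9}$. Every populated node $I\times S$ with $\theta(I)\le e^{-C\sqrt{\log K}}$ has $|S|\le\lambda^{10}$.*

**Where the square root comes from.** Informally, a feature split gains about $D(I)^2$. Sorting clients on pure noise gains about $1/(m|I|)$, however many clients there are. Once $\theta<1$, client splits win until the means within each group agree to precision $D(I)$. A group then holds a fraction of about $\theta$ of the clients that entered the box.

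The next feature split exposes new noise, and the sorting starts again with a smaller $\theta$. Since $\theta$ decreases geometrically, $t$ feature splits leave $Ke^{-ct^2}$ clients together. The clients run out when $t\asymp\sqrt{\log K}$.

**Corollary 3.2 (General monotone signals).** *Under Assumption 2.1, let $f$ be continuously differentiable, with all partial derivatives at least a fixed $c_0>0$. With any feature subsampling, a refitted tree whose leaves are populated has*

$$\mathcal R\ge m^{-2/(d+2)}e^{-C\sqrt{\log K}}.$$

Standard leaves also retain the noise on which their clients were sorted. For a single tree, this removes the remaining gain.

**Theorem 3.3 (No gain for a standard tree).** *Under Assumption 2.2, a standard tree whose leaves are populated has $\mathcal R\ge c\,m^{-2/(d+2)}$.*

## 4 Client Splits in a Forest

Different trees group a client with different partners, so one might expect averaging to restore the pooled rate. Our main result shows that it does not. Define

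$$\rho=m^{-2/(d+2)}\;2^{-4\sqrt{\log_2K/(d(d+2))}}.$$

**Theorem 4.1 (Sharp risk of refitted forests).** *Under Assumption 2.2:*

1. *For every $T$ and all stopping rules, a refitted forest has $\mathcal R\ge\lambda^{-C}\rho$.*
2. *An explicit stopping rule gives $\mathcal R\le\lambda^{C}\rho$ for every $T$.*

Since $\lambda^C=2^{O(\log\log K)}$, the constant $4/\sqrt{d(d+2)}$ is exact. For example, take $d=1$ and $K=m$. The pooled rate is $n^{-2/3}$, while the best refitted forest has risk $n^{-1/3-o(1)}$. Since $f_0$ is Lipschitz, the lower bound also applies to the worst-case risk over that class.

The proof distinguishes two kinds of leaves. Wide leaves share almost the same boundaries in all trees, so their biases do not cancel. Narrow leaves hold few clients, always including the client being predicted, so that client's noise does not average out.

**Theorem 4.2 (Standard forests).** *Fix $\gamma>0$. Under Assumption 2.2, suppose each tree has at most $K^{1-\gamma}m^{d/(d+2)}$ leaves. Then, for every $T$, a standard forest has $\mathcal R\ge\lambda^{-C}\rho$.*

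The optimal pooled histogram has about $K^{d/(d+2)}m^{d/(d+2)}$ cells, which is within this range. The range extends almost to the combined size of $K$ separate local histograms.

## 5 Personalization without the Loss

The loss arises from comparing clients in small boxes, where their means are noisy. We therefore compare them only at the root. This is close in spirit to the one-time ordering of Wright and König (2019) and to clustered federated learning (Ghosh et al., 2020).

**Root grouping.** Set $\tau=\lambda^6/\sqrt m$. On the box $[0,1]^d$, apply client splits recursively as long as their gain exceeds $\tau^2$. Afterwards use only feature splits. The rule needs no summaries beyond those FedForest already collects.

**Theorem 5.1 (Root grouping under outcome shift).** *Modify Assumption 2.2 to $Y=f_0(X)+\delta_H+\varepsilon$, where the unknown offsets $\delta_k\in[-1,1]$ take at most $G\le K$ distinct values. Let $K'=\min\{K/G,\ m^{1/(d+2)}\}$. With root grouping, standard leaves and an explicit stopping rule, every forest has*

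$$\mathcal R\le\lambda^C(mK')^{-2/(d+2)}.$$

No separation between the offsets is needed. For homogeneous clients with $K\le m^{1/(d+2)}$, this is the pooled rate up to logarithms.

## 6 Conclusion

Letting the client index compete at every node can reduce the gain from $K$ identical clients from $K^{2/(d+2)}$ to $\exp(\Theta(\sqrt{\log K}))$, even with honest leaves, optimal pruning and arbitrarily many trees. For client-specific offsets, root grouping restores a polynomial gain.

These results are asymptotic and keep $B$ fixed. They do not conflict with the good performance that Khellaf et al. observe with ten clients. Our forest bounds do not cover feature subsampling. We also leave open whether Theorem 4.2 holds without its size restriction, and whether its bound can be raised to the local rate.

## Appendix A: Proofs

### A.1 Concentration over adaptively chosen nodes

Let $q_{I,k}$ and $Z_{I,k}$ be the sums of $w_i^2$ and $w_i\varepsilon_i$ over client $k$'s points in $I$. Let $c_I$ be the center of $I$, and put $\alpha_I=\lambda^5/\sqrt{m|I|}$. Call $I$ *large* if $m|I|\ge m^\eta/(2B)$.

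**Lemma A.1 (Design).** *With probability at least $1-n^{-10}$, all weights are at most $\lambda$ and, for all large $I$, all boxes $J\subseteq I$ and all $k$,*

$$\frac{n_{I,k}}{m|I|}=1+O(\alpha_I),\qquad \frac{n_{J,k}}{n_{I,k}}=\frac{|J|}{|I|}+O(\alpha_I),\qquad\frac{q_{J,k}}{q_{I,k}}=\frac{|J|}{|I|}+O(\alpha_I).$$

*Moreover, each client's mean of $f_0$ in $I$ is $f_0(c_I)+O(\alpha_ID(I))$, and the $b$-th candidate on any side of $I$ has relative position $b/B+O(\alpha_I)$.*

*Proof.* For integers $t$, $\mathbb P(w_i\ge t)\le1/t!$, which bounds the weights. Condition on them. Apply Bernstein's inequality to all boxes with vertices on the grid of mesh $1/n$, and sandwich any other box between two of these. For $r=1,2$, every client and every $J$, this gives

$$\Big|\sum_iw_i^r\mathbf 1\{X_i\in J\}-|J|\sum_iw_i^r\Big|\le\lambda^4\big(1+\sqrt{m|J|}\big).$$

The three estimates follow because $\sum_iw_i^r\ge m$.

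In relative coordinates on $I$, each client's marginal distribution functions are thus within $O(\alpha_I)$ of the identity. Integrating gives the claim about means. Linear interpolation and mixing preserve this approximation, which gives the claim about candidates. ∎

A feature split of a populated box therefore gives each child a volume fraction in $[1/(2B),1-1/(2B)]$. In particular, a populated node has $O(\lambda)$ feature splits above it.

Call $I\times S$ *selected* if there is a chain $I_1\supseteq\dots\supseteq I_r=I$ of $r\le\lambda^2$ populated boxes, and intervals $U_1,\dots,U_r$, such that

$$S=\{k:\bar y_{I_i,k}\in U_i\text{ for all }i\}.$$

Every populated node is selected. Indeed, client means are almost surely distinct, and successive client splits on one box combine into one interval constraint. For $J\subseteq I$, define

$$\xi_{J,k}=Z_{J,k}-\frac{q_{J,k}}{q_{I,k}}Z_{I,k}.$$

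**Lemma A.2 (Noise).** *Fix a design and weights satisfying Lemma A.1. With probability at least $1-n^{-10}$, all $|\varepsilon_i|\le\lambda$, and the following hold for every selected $I\times S$ and every large $J\subseteq I$.*

*(a) $|Z_{J,k}|\le\lambda^2\sqrt{m|J|}$ for all $k$.*

*(b) $\big|\sum_{k\in S}\xi_{J,k}\big|\le\lambda^3\sqrt{|S|m|J|}$.*

*(c) If $|J|/|I|\le1-1/(2B)$, then every interval $U$ satisfies*

$$\#\{k\in S:\bar y_{J,k}\in U\}\le C|S||U|\sqrt{m|J|}+\lambda^4 .$$

*Proof.* Boxes cut out at most $(n+1)^{2d}$ subsets of the sample. Large boxes with the same subset have equal volumes up to a factor $1+o(1)$, so it suffices to consider these subsets. Gaussian tails and $q_{J,k}\le2\lambda m|J|$ give (a) and the bound on $\varepsilon_i$.

Fix a chain and $J$, and condition on all $Z_{I_i,k}$. This determines the family of selected sets, which has at most $(K+1)^{2\lambda^2}$ members. Since $J\subseteq I\subseteq I_i$,

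$$\operatorname{Cov}(\xi_{J,k},Z_{I_i,k})=q_{J,k}-q_{J,k}=0.$$

Conditionally, the $\xi_{J,k}$ are therefore independent centered Gaussians with variances $q_{J,k}(1-q_{J,k}/q_{I,k})$. For a given $S$, (b) fails with probability at most $2e^{-c\lambda^5}$.

In (c), the inequality $q_{J,k}\ge n_{J,k}$ shows that $\bar y_{J,k}$ has conditional variance at least $c/(m|J|)$. The count is thus a sum of independent indicators with mean $\mu\le C|S||U|\sqrt{m|J|}$. By Chernoff's bound, it exceeds $2\mu+\lambda^4/2$ with probability at most $e^{-\lambda^4/2}$. Rounding outward reduces the claim to intervals with endpoints in $n^{-2}\mathbb Z\cap[-n,n]$.

There are $e^{O(\lambda^3)}$ choices of chain, $J$, $S$ and rounded interval. A union bound finishes the proof. ∎

Call a tree *good* if its data and weights satisfy both lemmas. This has probability at least $1-n^{-9}$ and does not involve the stopping rule or the available features. The structural statements below concern good trees.

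**Lemma A.3 (Gains).** *At a populated node $\nu=I\times S$, put*

$$e_\nu=C\Big(\frac{\lambda^3}{\sqrt{|S|m|I|}}+\frac{\lambda^7}{m|I|}\Big).$$

*(a) Every feature candidate has $\sqrt\Delta\le D(I)+e_\nu$. If $f=f_0$, the candidate of order $u=b/B$ on a side of length $s$ has*

$$\sqrt\Delta=\tfrac s2\sqrt{u(1-u)}+O(\alpha_ID(I)+e_\nu).$$

*(b) If $\nu$ is split on a feature, at least half its clients have $|\bar y_{I,k}-\bar y_\nu|\le4(D(I)+e_\nu)$.*

*(c) Suppose the client means lie in an interval $U$, and $S$ is divided by one or more recursive client splits on $I$, each of gain at least $g^2$. Then the resulting groups have their client means in non-overlapping subintervals of $U$, each of length at least $g$.*

*Proof.* (a) Let $J$ be the left box and $p=n_L/n_\nu\in[c,1-c]$. The noise part of $\bar y_L-\bar y_R$ is

$$\frac1{n_\nu p(1-p)}\sum_{k\in S}\Big[\xi_{J,k}+\Big(\frac{q_{J,k}}{q_{I,k}}-p\Big)Z_{I,k}\Big].$$

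The coefficient of $Z_{I,k}$ is $O(\alpha_I)$, so Lemma A.2 bounds this expression by $e_\nu$. The signal part is at most $D(I)$ in absolute value. For $f_0$ it equals $-s/2+O(\alpha_ID(I))$, because the children's centers are $s/2$ apart.

(b) Let $A=\sum_{k\in S}(n_{I,k}/n_\nu)|\bar y_{I,k}-\bar y_\nu|$. If $A>0$, cutting the clients at $\bar y_\nu$ has gain $A^2/(4p(1-p))\ge A^2$, where $p$ is the weight on one side. A feature split won, so $A\le D(I)+e_\nu$. Now use $n_{I,k}/n_\nu\ge1/(2|S|)$ and Markov's inequality.

(c) An optimal client split minimizes the weighted within-group sum of squares of the client means. Each client mean is therefore at least as close to its own group's mean as to the other's. Cut the current interval at $(\bar y_L+\bar y_R)/2$. Each part contains the client means of one group and has length at least $|\bar y_L-\bar y_R|/2\ge\sqrt\Delta\ge g$. Recurse. ∎

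### A.2 Loss of clients along a path

**Proposition A.4 (One step).** *Let $I\times S$ and $J\times S'$ be consecutive feature-split nodes on a path, with $J$ populated and $|S'|>\lambda^{10}$. Then*

$$|S'|\le\max\{C_0\theta(J)|S|,\ |S|^{1-c}\}.$$

*If also $|S'|\theta(J)^2<\lambda^8$, then $|S'|\le|S|^{1-c}$.*

*Proof.* Apply Lemma A.3(b) to $J\times S'$, and then Lemma A.2(c) to $I\times S$. This gives

$$\frac{|S'|}2\le C|S|\Big(\theta(J)+\frac{\lambda^3}{\sqrt{|S'|}}+m^{-\eta/3}\Big)+\lambda^4 .$$

Absorb $\lambda^4$ into the left side, and consider which term in parentheses is largest.

* The first gives $|S'|\le C_0\theta(J)|S|$.
* The second gives $|S'|^{3/2}\le C\lambda^4|S|\le C|S|^{1.4}$.
* The third gives $|S'|\le C|S|^{1-\eta/(3a)}$, since $|S|\le m^a$.

Constants in the last two bounds can be absorbed because $|S|>\lambda^{10}$. Under the additional hypothesis, $\theta(J)<\lambda^4/\sqrt{|S'|}$, so the first case yields the bound of the second. ∎

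Call a step *fast* if $|S'|\le|S|^{1-c}$. It shrinks $\log|S|$ by a constant factor. A path therefore has only $O(\log\lambda)$ fast steps while more than $\lambda^{10}$ clients remain.

**Proof of Theorem 3.1.** Let $I\times S$ be populated, with $|S|>\lambda^{10}$. Each feature split above it multiplies $\theta$ by a factor in $[c,1-c]$. Let $t$ be the number of its feature-split ancestors with $C_0\theta\le1$. The step into the $i$-th of these is either fast or multiplies the number of clients by at most $(1-c)^{i-1}$. Hence

$$1\le K\exp\big(-c(t-C\log\lambda)_+^2\big),$$

so $t\le C\sqrt{\log K}$. The root has $\theta=d\sqrt m$. It follows that $\theta(I)\ge c^{t+1}/C_0>e^{-C\sqrt{\log K}}$. ∎

**Proof of Corollary 3.2.** Projecting onto the longest coordinate gives $\operatorname{Var}(f(X)\mid X\in I)\ge cD(I)^2$. The mean squared error on a refitted populated leaf $I\times S$ is thus at least $cD(I)^2+c/(|S|m|I|)$. Note also that $|I|\le D(I)^d$.

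If $|S|\le\lambda^{10}$, the error is at least $c\lambda^{-10}m^{-2/(d+2)}$, whatever the value of $D(I)$. Otherwise Theorem 3.1 gives $mD(I)^{d+2}\ge\theta(I)^2\ge e^{-C\sqrt{\log K}}$. Either case gives the claim. ∎

### A.3 Tree geometry under a linear signal

We now work under Assumption 2.2. The *level* of a node is the number of feature splits above it. Its *mass* is $\pi(I\times S)=|I||S|/K$. Put

$$h_0=m^{-1/(d+2)},\qquad\kappa=\frac{d+2}{2d},\qquad\ell_0=d\log_2\frac1{h_0},\qquad\ell_*=\ell_0+\sqrt{\frac{2\log_2K}{\kappa}}.$$

Then $\rho=2^{-2\ell_*/d}=h_0^2\,2^{-O(\sqrt\lambda)}$.

A node is *strong* if it is populated, $m|I|D(I)\ge\lambda^8$ and $|S|\theta(I)^2\ge\lambda^8$. Otherwise it is *weak*. Descendants of weak nodes are weak. A node is *regular* if all its strict ancestors are strong. At a strong node, $e_\nu=O(D(I)/\lambda)$.

**Lemma A.5 (Geometry).**

*(a) A regular node of level $\ell$ has $|I|\asymp2^{-\ell}$, $D(I)\asymp2^{-\ell/d}$ and $\theta(I)\asymp2^{-\kappa(\ell-\ell_0)}$. If it is strong, its best feature split has $\sqrt\Delta\ge cD(I)$.*

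*(b) A regular node has level $\ell\le\ell_*+C\log\lambda$. Its faces are within $h_0^{4/3}$ of those of a dyadic box with sides in $\{2^{-\lfloor\ell/d\rfloor},2^{-\lceil\ell/d\rceil}\}$. If it is weak, then $|S|\theta(I)^2<\lambda^8$.*

*(c) For a sufficiently large $C$, every node with $|I|\le v:=\lambda^{-C}2^{-\ell_*}$ has $|S|\le\lambda^{10}$.*

*(d) There is a multiple $\ell_1=\ell_*-\Theta(\log\lambda)$ of $d$ with the following property. Cut each path at its first node that is weak or has level $\ell_1$. The cut tree has at most $n\rho\,2^{-\sqrt\lambda}$ terminal nodes.*

*Proof.* (a) By Lemma A.3(a), the best feature split at a strong node has $b=B/2$ and uses a side of maximal length up to a factor $1-o(1)$. It also has $\sqrt\Delta\ge cD(I)$. The relative errors $O(\alpha_I)$ in the cut positions sum to $o(1)$ along a path. By induction, each successive block of $d$ feature splits approximately bisects every side once.

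(b) Consider the feature-split ancestors of level at least $\ell_0+C\log\lambda$. They are strong and have $\theta\le\lambda^{-2}$, so they contain more than $\lambda^{10}$ clients. By Proposition A.4, the $j$-th step into these nodes that is not fast multiplies $|S|$ by at most $2^{-\kappa j}$. Therefore

$$1\le K\,2^{-\frac\kappa2(\ell-\ell_0-C\log\lambda)_+^2},$$

which is the level bound. At such levels the first two conditions for strength hold, so only the third can fail.

A cut of a side of length $h$ misses the midpoint by $O(\lambda^5m^{-1/2}h^{1-d/2})$. For $h_0m^{-o(1)}\le h\le1$, this is at most $m^{o(1)}h_0^{3/2}$. Summing over $O(\lambda)$ levels proves the claim about faces.

(c) By (a) and (b), regular nodes have volume at least $\lambda^{-C'}2^{-\ell_*}$. Boxes of volume at least $v/(2B)$ are populated. A path that reaches volume $v$ therefore makes at least $c(C-C')\log\lambda$ feature splits at populated nodes with $|S|\theta^2<\lambda^8$. If it retains more than $\lambda^{10}$ clients, all steps into these nodes are fast. This is impossible for large $C$.

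(d) The client means in a populated box lie within $C\lambda^5/\sqrt{m|I|}$ of $f_0(c_I)$. A client split at a strong node has $\sqrt\Delta\ge cD(I)$, since it beats the feature splits. By Lemma A.3(c), a node entering level $i$ is thus divided into at most $\max\{1,C\lambda^52^{\kappa(i-\ell_0)}\}$ groups at that level. The number $N$ of terminal nodes satisfies

$$\log_2N\le\ell_1+\sum_{i<\ell_1}\kappa(i-\ell_0+C_1\log\lambda)_+\le\ell_1+\frac\kappa2(\ell_1-\ell_0+C_1\log\lambda)^2 .$$

Let $\ell_1$ be the largest multiple of $d$ below $\ell_*-(C_1+1)\log\lambda$. Since $\ell_*-\ell_0\asymp\sqrt\lambda$,

$$\log_2N\le\ell_0+\log_2K-c\sqrt\lambda\log\lambda .$$

Finally, $n\rho=K2^{\ell_0-O(\sqrt\lambda)}$. ∎

Write $h_1=2^{-\ell_1/d}$. Then $\sqrt\rho\le h_1\le\lambda^C\sqrt\rho$ and $h_1\le h_0$. Call a terminal node of the cut tree *exceptional* if it is weak and has level below $\ell_1$. Such a node has $\pi D^2=|S|\theta^2/n<\lambda^8/n$ and $D\ge c\sqrt\rho$. Part (d) gives

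$$\sum_{\text{exceptional}}\pi D^r\le\rho^{r/2}\,2^{-\sqrt\lambda/2},\qquad r=0,1,2.\tag{1}$$

### A.4 Standard trees

**Proof of Theorem 3.3.** Fix a good tree and $\ell=\lceil\ell_0\rceil+C_2$, where $C_2$ is a large integer constant. By (1), all but $o(1)$ of the mass lies in strong leaves of level at most $\ell$, or in strong feature-split nodes of level $\ell$. On such a leaf, the variance of $f_0$ already gives mean squared error at least $ch_0^2$.

Call a node $\nu=J\times S'$ of the second kind *accurate* if $|\bar y_\nu-f_0(c_J)|\le2D(J)$. By Lemma A.3(b), half its clients then have means within $10D(J)$ of $f_0(c_J)$.

Fix the preceding feature-split node $I\times S$ and its child box $J$. By Lemma A.2(c), the accurate nodes below it with box $J$ together contain at most $C\theta(J)|S|+2\lambda^4$ clients. For large $C_2$ this is at most $|S|/2$, since $\theta(J)$ is small and $|S|\ge\lambda^8$. Accurate nodes thus have total mass at most $1/2$.

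In any other node of the second kind, $\bar y_\nu$ is an average of the leaf values below it. The leaves are populated, so their weights in this average are $(1+o(1))\pi(\text{leaf})/\pi(\nu)$. Hence the average of $|\hat f-f_0(c_J)|$ over $\nu$ is at least $(2-o(1))D(J)$. Since $|f_0-f_0(c_J)|\le D(J)/2$ on $J$, the mean squared error there is at least $D(J)^2\ge ch_0^2$.

This error is incurred on mass at least $1/2-o(1)$. ∎

### A.5 Refitted forests

**Proof of Theorem 4.1.**

**Step 1: Upper bound.** Stop exactly at the first node that is weak or has level $\ell_1$. Suppose the tree is good and the fresh design satisfies Lemma A.1 with unit weights. Each of the $N$ leaves then holds at least $n\pi/2$ fresh points. By (1) and Lemma A.5(d), the conditional risk is at most

$$\sum_{\text{leaves}}\pi D^2+\frac{2N}n\le Ch_1^2+3\rho .$$

The complementary event contributes $O(n^{-9})$. Jensen's inequality extends the bound to forests.

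**Step 2: Two test points.** For the lower bound, put $s=v^{1/d}/(90d)$. Then $s\ge\lambda^{-C}\sqrt\rho$, $h_1\ge90s$ and $h_0^{4/3}=o(s)$.

Choose independently and uniformly a tree of the forest, a client $k$ and a dyadic cube $Q=z+[0,h_1]^d$. Draw $x$ uniformly from $z+[s,2s]^d$, and set $x'=x+(h_1-3s)(1,\dots,1)$. The laws of $(x,k)$ and $(x',k)$ have density at most $(h_1/s)^d\le\lambda^C$ with respect to the test distribution. It suffices to bound the forest's mean squared error under either law.

Let $\beta(x)$ be the mean of $f_0$ over the fresh points that the chosen tree uses at $(x,k)$, minus $f_0(x)$. Always $|\beta|\le d$. Suppose the tree is good and the fresh design satisfies Lemma A.1. By Lemma A.5(b), both test points lie in the same terminal node $\mu$ of the cut tree. There are three cases.

* If $\mu$ is exceptional, then $|\beta(x)|$ and $|\beta(x')|$ are at most $D(\mu)$. By (1), this case has probability $o(1)$ and contributes $o(s)$ to their expectations.
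* If $\mu$ is a strong leaf of level below $\ell_1$, the two predictions agree. Hence $\beta(x)-\beta(x')=d(h_1-3s)\ge24ds$.
* If $\mu$ has level $\ell_1$, its faces are within $s$ of those of $Q$. Hence $\beta(x)\ge-3ds$ and $\beta(x')\le3ds$.

In the third case, suppose also that the leaf of $(x,k)$ has a box $J$ with $|J|>v$. Then $D(J)\ge90ds$, and the fresh mean of $f_0$ in that leaf is at least $\inf_Jf_0+D(J)/3$. So $\beta(x)\ge27ds$, and again $\beta(x)-\beta(x')\ge24ds$.

Let $E$ be the remaining event: the tree is good, $\mu$ has level $\ell_1$, and the leaf of $(x,k)$ has volume at most $v$. This event does not depend on the fresh sample.

**Step 3: Bias when $\mathbb P(E)\le1/2$.** The cases above give

$$\mathbb E[\beta(x)-\beta(x')]\ge12ds-3ds-o(s)\ge8ds .$$

The forest's expected error at $(x,k)$ equals $\mathbb E\beta(x)$, and likewise at $(x',k)$. At one of the two points, its mean squared error is therefore at least $16d^2s^2\ge\lambda^{-C}\rho$.

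**Step 4: Variance when $\mathbb P(E)>1/2$.** Let $\tilde Q$ be the cube with the same center as $Q$ and twice its side. On $E$, let $I\times S$ be the first node on the path of $(x,k)$ with $|I|\le v$. It is populated, $I\subseteq\tilde Q$, and $|S|\le\lambda^{10}$ by Lemma A.5(c).

Condition on everything except the fresh sample. Let $J$ be the smallest box on this path that contains a fresh point from a client in $S$. With probability $1-o(1)$, $J\subseteq I$. The definition of $J$ is symmetric in the clients of $S$. Hence client $k$'s share of the fresh points in $J\times S$, counted as zero when $J\not\subseteq I$, has expectation $(1-o(1))/|S|$.

When this share is positive, the tree predicts with the last node on the path whose box is $J$. That node contains $k$, and its clients all belong to $S$. So the tree gives client $k$ at least this share of its weight.

Let $V$ be the total weight that the forest, predicting at $(x,k)$, gives to client $k$'s fresh points in $\tilde Q$. Let $N'$ be the number of these points. We have shown that $\mathbb EV\ge\lambda^{-10}/3$.

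The weights are independent of the fresh noise. The conditional variance of the prediction is therefore the sum of the squared weights, which is at least $V^2/N'$ (read as $0$ if $N'=0$). By Cauchy–Schwarz,

$$\mathbb E\frac{V^2}{N'}\ge\frac{(\mathbb EV)^2}{\mathbb EN'}\ge\frac{\lambda^{-C}}{mh_1^d}\ge\lambda^{-C}h_0^2\ge\lambda^{-C}\rho .\qquad∎$$

### A.6 Standard forests

**Proof of Theorem 4.2.** Choose a multiple $\ell_2=\ell_*+O(\log\lambda)$ of $d$ above the level bound of Lemma A.5(b). Put $h_2=2^{-\ell_2/d}\ge\lambda^{-C}\sqrt\rho$.

Modify each good tree so that it predicts $f_0(c_I)$ throughout each regular weak node $I\times S$. Replace every other tree by zero. For each client, every modified tree is constant on the central half of every dyadic cube of side $h_2$. So is their average. Its $L^1$ distance from $f_0$ is therefore at least $ch_2$. It remains to show that the modification has expected $L^1$ size $o(h_2)$.

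A regular weak node has level at most $\ell_2$ and satisfies $|S|\theta^2<\lambda^8$. Thus $m^{-o(1)}\le\theta\le\lambda^4$, which gives

$$|S|\le m^{o(1)},\qquad D(I)\le m^{o(1)}h_0,\qquad|I|\le m^{o(1)}h_0^d .$$

Consider a leaf with box $J$ inside this node. Its mass is at most $m^{o(1)}|J|/K$.

* If $J$ is populated, its value changes by at most $D(I)+2\lambda^2/\sqrt{m|J|}$, by Lemma A.2(a).
* Otherwise $|J|\le m^{\eta-1}\le h_0^{d+1}$, and its value changes by at most $d+\lambda$.

In both cases the leaf contributes at most $m^{o(1)}h_0^{d+1}/K$ in $L^1$. There are at most $K^{1-\gamma}h_0^{-d}$ leaves, so the total is at most $K^{-\gamma}m^{o(1)}h_0=o(h_2)$.

Trees that are not good contribute at most $(n^{-9}\,\mathbb E\max_iY_i^2)^{1/2}=o(h_2)$ in expectation. Hence $\mathbb E\|\hat f-f_0\|_1\ge ch_2$, and $\mathcal R\ge ch_2^2$. ∎

### A.7 Root grouping

**Proof of Theorem 5.1.** The offsets shift the client means deterministically, so Lemmas A.1 and A.2 still hold. Put $h=(mK')^{-1/(d+2)}$. The bound on $K'$ gives $mh^{d+1}\ge m^{1/(d+2)^2}\ge m^\eta$, and in particular $\lambda\tau^2=o(h^2)$. After grouping, stop at the first node that is weak or has level $\ell=\lceil d\log_2(1/h)\rceil$. Consider a good tree.

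**Step 1: The groups.** The root means $z_k$ satisfy $|z_k-d/2-\delta_k|\le\tau$, so they lie in $G$ intervals of length $2\tau$. By Lemma A.3(c), there are at most $4G$ groups.

In a final group $S$, every client split has gain at most $\tau^2$. Let $z_{(r)}$ be its $r$-th largest mean and $\bar z$ its average. Splitting off the top $r$ clients shows that

$$\frac r{|S|}\,(z_{(r)}-\bar z)_+^2\le\tau^2 .$$

Summing over $r$, and treating the bottom clients likewise, bounds the variance of the $z_k$ in $S$ by $2\tau^2(1+\log K)$. The offsets in $S$ therefore have variance at most $C\lambda\tau^2$.

**Step 2: The boxes.** In a large box, the weighted mean offset of $S$ is within $C\sqrt\lambda\,\tau=o(h)$ of its unweighted mean. Offsets thus change $\sqrt\Delta$ by $o(h)$ for every feature candidate, and Lemma A.5(a) remains valid up to level $\ell$. Because $mh^{d+1}\ge m^\eta$, only the third condition for strength can fail. Each leaf consequently has $D\le Ch$ or $\pi D^2\le\lambda^8/n$. The number of leaves is $N\le4G2^\ell\le8nh^2$.

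**Step 3: The values.** Apply Lemma A.2(a) and (b) with $I=[0,1]^d$. The mean noise in a leaf of mass $\pi$ is at most $C\lambda^3/\sqrt{n\pi}+C\lambda^3/\sqrt m$ in absolute value. Adding the signal, offset and noise errors, the integrated squared error is at most

$$C\big(h^2+\lambda^8N/n+\lambda\tau^2\big)\le\lambda^Ch^2 .$$

Trees that are not good contribute $o(h^2)$ by Cauchy–Schwarz. Jensen's inequality extends the bound to forests. ∎
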